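# Treatment Effects in Extreme Events When the Extreme Noise Is Unobserved

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Blanchet and Syrgkanis (2025) measure the effect of a policy in rare events by conditioning on a heavy-tailed noise vector, which must be observed. What can be learned if only the damage is recorded? We prove that a homogeneous response and independent factors identify the noise itself, up to units and labels, whenever it is some unknown function of the observed data. The response need only be measurable, the factor laws are unknown, and units may differ in unobserved ways. In particular, nonlinear independent component analysis is identifiable for homogeneous mixing maps, without an auxiliary variable. We characterize the factor laws for which the noise is identified in every dimension: Pareto and Burr laws qualify, but the Fréchet law does not. For Pareto factors with unknown tail and growth exponents, we estimate the effect in compound disasters with error $n^{-1/2}$ plus second-order nuisance terms, uniformly in the severity of the disaster. If there are $m\ge3$ such factors and homogeneity holds only up to an error $e(t)$, the limiting effect is identified when $e(t)=o(t^{-m})$, and can be unidentified when $e(t)=O(t^{-m})$.

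## 1 Introduction

We study how a policy changes losses in disasters that are too rare to appear in the data. Tan, Blanchet and Syrgkanis (2025), henceforth TBS, describe such events through an extreme noise vector that is independent of covariates and treatment. The outcome is asymptotically homogeneous in this noise. In their finite-sample analysis, the noise is a linear image of approximately independent Pareto factors. Their Normalized Extreme Treatment Effect (NETE) is a rescaled average effect given that the noise is large.

Their estimators use the value of the noise for every unit. An insurer or a regulator, however, often has a vector of losses and no measurement of the shocks behind it. The losses cannot stand in for the shocks, because the policy changes them. One has to recover independent factors from an unknown nonlinear mixture, which in general is impossible (Hyvärinen and Pajunen, 1999).

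We show that homogeneity, which TBS introduce in order to extrapolate, also removes this obstacle. Rescaling the outcome has the same effect as rescaling the noise. The analyst can therefore simulate an intervention on a variable that was never measured. The likelihood ratio between the rescaled and the original data factorizes over the latent factors, and we prove that this factorization is unique.

Our contributions are the following.

1. We identify the number of factors and their values, and hence the NETE, with no smoothness assumption on the response and no parametric assumption on the factors (Theorem 3.2, Corollary 3.3). The condition on the factor laws is exact (Theorem 3.4).
2. For Pareto factors, we give a debiased estimator of effects in compound events, where all factors are large together. It needs neither the noise, nor the two exponents, nor a threshold, and its error bound does not grow with the severity of the event (Theorem 3.7).
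3. We find the sharp rate at which an asymptotically homogeneous response must approach its limit for these effects to remain identified (Theorem 3.9).

**Related Work.** TBS build on the linear factor model of Zhang et al. (2023). Extremal quantile treatment effects (Deuber et al., 2024) need no observed noise, but they compare marginal quantiles and not outcomes under the same shock. Bodik and Thams (2026) use extreme observations to remove confounding, which is a different task.

Linear independent component analysis (ICA) is identifiable for non-Gaussian sources (Comon, 1994). Without auxiliary variables, nonlinear results cover post-nonlinear maps (Taleb and Jutten, 1999), conformal maps (Buchholz et al., 2022), sparse Jacobians (Zheng et al., 2022), piecewise affine maps with Gaussian mixture sources (Kivva et al., 2022), and analytic maps with kinked source densities (Manring and Huang, 2026). Our maps are restricted along rays only, and to our knowledge they are not covered by earlier results. With multivariate latent noise, counterfactuals are in general unidentified (Nasr-Esfahany and Kiciman, 2023).

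We borrow several ideas. The mixed-derivative argument and the use of a classifier come from Hyvärinen et al. (2019), who assume smooth invertible mixing and an observed auxiliary variable. Exponential polynomials arise as they do in Dynkin's (1951) work on sufficiency in location and scale families. Measure-preserving flows are a standard source of spurious solutions (Hyvärinen and Pajunen, 1999; Buchholz et al., 2022). Our estimator combines double machine learning (Chernozhukov et al., 2018) with a first-order correction of the kind used for divergences (Kandasamy et al., 2015).

## 2 Preliminary

**Causal Inference.** We observe $n$ independent copies of $O=(X,D,Y)$. Here $X$ is a covariate, $D\in\{0,1\}$ is the treatment, and $Y=Y(D)\in\mathbb R^q$ is the outcome. The extreme noise $Z\in(0,\infty)^m$ is not observed.

**Assumption 2.1 (Exogeneity and overlap).** We have $(Y(0),Y(1),Z)\perp D\mid X$, and $p(x)=P(D=1\mid X=x)$ lies in $[c,1-c]$ for some $c>0$.

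**Extreme Value Theory.** As in TBS, the Pareto law with index $\beta$ has density $\beta(1+z)^{-\beta-1}$ on $(0,\infty)$. The tail index is read from the limiting slope of a density on a log–log plot. Identification depends on how this plot bends.

**Definition 2.2.** Let $h$ be a positive continuous density on $(0,\infty)$. Its *curvature* is the distributional derivative
$$\kappa(s)=\frac{d^2}{ds^2}\log h(e^s).$$
The law is *nondegenerate* if $\kappa$ is neither periodic nor an exponential polynomial, that is, a solution of a nontrivial homogeneous linear differential equation with constant coefficients. It is *tail-nondegenerate* if the same is true on every half-line $(s_0,\infty)$.

Both properties are preserved by $Z\mapsto cZ^\gamma$ for $c,\gamma>0$. The Pareto law has both (Section 4).

**Notations.** We write $\|\cdot\|$ for the $\ell_1$-norm, $\mathbf 1$ for the vector of ones, and $e_1,\dots,e_m$ for the elementary symmetric polynomials. A tilde marks the objects of a second model. All variables take values in standard Borel spaces.

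## 3 Treatment Effects with Unobserved Extreme Noise

### 3.1 Model and Estimands

**Assumption 3.1 (Latent homogeneous model).** We have $Y(d)=f(X,d,N,Z)$, where $N$ is an unobserved variable of any dimension, and:

- (a) $Z$ is independent of $(X,D,N)$, and its coordinates are independent with positive continuous densities on $(0,\infty)$.
- (b) $f$ is measurable, and for some $\alpha>0$ we have $f(x,d,\eta,tz)=t^\alpha f(x,d,\eta,z)$ for all $t>0$.
- (c) $Z=\Gamma(O)$ almost surely, for some measurable $\Gamma$.

The objects $m,\alpha,f,\Gamma$ and all the laws are unknown. Condition (c) is the invertibility assumption of ICA, imposed on $Z$ only. It holds if $f(x,d,\cdot,\cdot)$ is injective, and in practice it requires at least as many outcomes as factors. Conditions (a) and (c) alone do not identify $Z$, since any measure-preserving bijection can be applied to it. Condition (b) is relaxed in Theorem 3.2(iv) and Section 3.4.

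A loading matrix applied to $Z$ can be absorbed in $f$, so we measure severity through $Z$ itself. For a nonnegative function $\chi$ that is symmetric in its $m$ arguments, define
$$\theta_\chi(t)=\frac{\mathbb E[(Y(1)-Y(0))\,\chi(Z/t)]}{t^\alpha\,\mathbb E[\chi(Z/t)]},\qquad \theta_\chi(\infty)=\lim_{t\to\infty}\theta_\chi(t),$$
whenever these exist. With $\chi(z)=1\{\|z\|>1\}$, the limit is the NETE for the noise $Z$.

We call $\chi$ a *compound scenario* if it is also smooth, nonzero and compactly supported in $(0,\infty)^m$. It then describes events in which every factor is of order $t$, such as high waves together with a high surge. The NETE does not see such events, because a large $\|Z\|$ is typically caused by one factor.

### 3.2 Extreme Effect Identification

Put $S_j=\alpha\log Z_j$, and let $\phi_j$ be the log-density of $S_j$. Let $P$ be the law of $O$, and $P_v$ the law of the rescaled observation $O_v=(X,D,e^{-v}Y)$. By homogeneity, $O_v$ is obtained from $O$ by replacing $S$ with $S-v\mathbf 1$. By independence, $\mathbb E[\zeta(O_v)]=\mathbb E[\zeta(O)L_v(S)]$ for bounded $\zeta$, with $L_v$ as below. Since $S$ is a function of $O$,
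$$\frac{dP_v}{dP}(O)=L_v(S),\qquad L_v(s)=\exp\sum_{j=1}^m\{\phi_j(s_j+v)-\phi_j(s_j)\}. \tag{1}$$
The left side is determined by the observed law, and $f$ does not appear in $L_v$. Our main theorem says that (1) determines $S$.

**Theorem 3.2 (Identification of the noise).** *Let two models satisfy Assumption 3.1 and generate the same law of $O$. Regard $Z=\Gamma(O)$ and $\tilde Z=\tilde\Gamma(O)$ as functions of the same observation. Suppose that the factors of the first model are nondegenerate. Then $\tilde m=m$, and there are constants $c_{jk}>0$ such that almost surely, for some permutation $\sigma$,*
$$\tilde Z_{\sigma(j)}^{\tilde\alpha}=c_{j\sigma(j)}\,Z_j^{\alpha},\qquad j=1,\dots,m. \tag{2}$$
*Moreover:*

- *(i) If no two of the curvatures of $Z_1,\dots,Z_m$ are translates of each other, $\sigma$ can be taken nonrandom.*
- *(ii) If the factors are identically distributed within each model, the $c_{jk}$ can be taken equal.*
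- *(iii) If the models are $Y=f(Z)$ and $Y=\tilde f(\tilde Z)$, with $f$ and $\tilde f$ continuous and injective, $\sigma$ can be taken nonrandom.*
- *(iv) Suppose that the factors of both models are tail-nondegenerate, and that the two laws agree only on a set $\{\|Y\|>y_0\}$ of positive probability. Then $\tilde m=m$, and (2) holds almost surely on this set.*

The theorem does not use exogeneity, so $N$ may be a hidden confounder. Part (iii) says that homogeneous nonlinear ICA has only the ambiguities of linear ICA, together with a common power. Part (iv) lets the response be an arbitrary bounded function in ordinary events.

**Corollary 3.3 (Identification of effects).** *Consider models that satisfy Assumptions 2.1 and 3.1, with a given $\alpha$ and with nondegenerate factors of median one. Suppose that the factors are identically distributed, or that they satisfy the condition in (i). Then the law of $O$ determines every $\theta_\chi(t)$ that exists, and in particular the NETE. Under the condition in (i), if $f$ does not depend on $N$, both potential outcomes of each unit are identified functions of $O$.*

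*Among models with i.i.d. Pareto factors no normalization is needed: $m$, $\alpha$, $\beta$ and $\theta_\chi(t)$ are all identified.*

Degenerate laws play the role that the Gaussian law plays in linear ICA.

**Theorem 3.4 (Converse).** *Let $h$ be a positive continuous density that is degenerate. For every sufficiently large $m$, there are two models satisfying Assumption 3.1, each with $\alpha=1$ and $m$ i.i.d. factors of density $h$, that generate the same law of $O$ and violate (2) for every choice of constants.*

Thus i.i.d. factors of density $h$ are identified in every dimension if and only if $h$ is nondegenerate.

### 3.3 Estimation and Non-asymptotic Analysis

For rates, we use the factor law at the center of the class in TBS.

**Assumption 3.5.** The number $m\ge2$ is known, and the factors are i.i.d. Pareto with index $\beta$. The unknown pair $(\alpha,\beta)$ lies in a known rectangle $\Theta=[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]\subset(0,\infty)^2$. The function $\chi$ is a compound scenario, and $\|Y(d)\|\le y_{\max}$ whenever $Z\in\operatorname{supp}\chi$, for a known $y_{\max}$.

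We do not require $\alpha<\beta$, so the outcome may have infinite mean. The density of $Z/t$ is proportional to $\prod_j(z_j+1/t)^{-\beta-1}$. Homogeneity therefore gives, for $t\in[1,\infty]$,
$$\theta_\chi(t)=\mathbb E[(Y(1)-Y(0))\,w_t(Z)],\qquad w_t(z)\propto\chi(z)\prod_{j}\Big(\frac{1+z_j}{1/t+z_j}\Big)^{\beta+1}, \tag{3}$$
where $w_t$ is normalized by $\mathbb E[w_t(Z)]=1$.

We learn the unobserved weight $w_t(Z)$ from a classification problem. Let $K=(m+2)^2$ and $v_k=k/K$ for $k=0,\dots,K$. The task is to predict a uniformly chosen label $k$ from $O_{v_k}$. By (1), the true class probabilities at $O$ are
$$\pi_k=\frac{L_{v_k}}{\sum_l L_{v_l}},\qquad L_v=e^{mv/\alpha}\prod_j\Big(\frac{1+Z_j}{1+e^{v/\alpha}Z_j}\Big)^{\beta+1}. \tag{4}$$

Cover $[\beta_-,\beta_+]$ by finitely many closed subintervals $J$ of length at most $1/(3m)$. Let $J^+$ be the closed $1/(3m)$-neighborhood of $J$ in $[\beta_-,\beta_+]$. Let $\Sigma_J$ be the closure of the set of vectors $\pi$ in (4), as $Z$ ranges over $(0,\infty)^m$, $\alpha$ over $[\alpha_-,\alpha_+]$, and $\beta$ over $J$.

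**Proposition 3.6.** *For each $J$ and $t\in[1,\infty]$ there is a smooth function $\Phi_{J,t}$ on $[0,\infty)^{K+1}\setminus\{0\}$, homogeneous of degree one and depending only on $(m,\Theta,\chi,J,t)$, such that*
$$\Phi_{J,t}(\pi(O))=\pi_0(O)\,w_t(Z)\qquad\text{whenever }\beta\in J^+.$$
*Its first two derivatives are bounded on the simplex, uniformly in $t$.*

---

**Algorithm 1: Effect estimation with unobserved noise**

1. Split the sample into three equal folds.
2. On the first fold, fit a propensity $\hat p$ with values in $[c,1-c]$. Fit class probabilities $\hat\pi$ from the labeled pairs $(O_{i,v_k},k)$.
3. On the second fold, choose $\hat J$ to minimize the average of $\operatorname{dist}(\hat\pi(O_i),\Sigma_J)$. With $\tau(y)=y\,1\{\|y\|\le y_{\max}\}$, define the pseudo-outcome
$$Y^*=\sum_{k=0}^K\tau(e^{-v_k}Y)\;\partial_k\Phi_{\hat J,t}\big(\hat\pi(O_{v_k})\big).$$
Regress $Y^*$ on $(X,D)$ to obtain $\hat\mu$, clipped so that $\|\hat\mu\|\le y_{\max}$.
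4. Return $\hat\theta$, the average over the third fold of
$$\hat\mu(X,1)-\hat\mu(X,0)+\frac{D-\hat p(X)}{\hat p(X)(1-\hat p(X))}\big(Y^*-\hat\mu(X,D)\big).$$

---

Let $\mu(X,D)=\mathbb E[Yw_t(Z)\mid X,D]$. Let $R_\pi,R_p,R_\mu$ be the $L_2(P)$ errors of $\hat\pi,\hat p,\hat\mu$ as estimates of $\pi,p,\mu$.

**Theorem 3.7.** *Under Assumptions 2.1, 3.1 and 3.5, for every $t\in[1,\infty]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta_\chi(t)\|\le C\Big(\sqrt{\frac{\log(2/\delta)}{n}}+R_\pi^2+R_pR_\mu\Big).$$
*The constant $C$ depends only on $m,q,\Theta,\chi,y_{\max}$ and $c$.*

The scenario has probability of order $t^{-m\beta}$, which may be far below $1/n$, yet $C$ does not depend on $t$. Nuisance errors of order $n^{-1/4}$ give the parametric rate. Given the first two folds, the summands in step 4 are bounded and i.i.d. Hence Wald intervals are asymptotically valid if the nuisance errors are $o_P(n^{-1/4})$ and the variance stays away from zero.

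### 3.4 Asymptotic Homogeneity

TBS allow the response to approach a homogeneous function with an error $e(t)$. If $Z$ is observed, any $e(t)\to0$ suffices to identify $\theta_\chi(\infty)$. If it is not, the rate matters.

**Assumption 3.8.** We have $Y(d)=f(X,d,N,Z)$, where $Z$ has i.i.d. Pareto coordinates and is independent of $(X,D,N)$. There is a measurable $g$, homogeneous of degree $\alpha>0$ in $z$, with $\|g(x,d,\eta,z)\|\asymp\|z\|^\alpha$ uniformly, such that
$$\|f(x,d,\eta,z)-g(x,d,\eta,z)\|\le e(\|z\|)\,\|z\|^\alpha$$
for a bounded nonincreasing $e$. For each $(x,d)$ there is a continuous $\Gamma_{x,d}:\mathbb R^q\to[0,\infty)^m$ with $\Gamma_{x,d}(g(x,d,\eta,z))=z$ for all $\eta,z$.

**Theorem 3.9 (Sharp threshold).** *Fix $m$, and consider models that satisfy Assumptions 2.1 and 3.8.*

- *(a) Among models with $e(t)=o(t^{-m})$, the law of $O$ determines $\alpha$, $\beta$, and $\theta_\chi(\infty)$ for every compound scenario $\chi$.*
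- *(b) Let $m\ge3$ and $\alpha,\beta>0$. There are a compound scenario $\chi$ and two models with these exponents, randomized treatment, $e(t)=O(t^{-m})$ and the same law of $O$, such that $Y(1)=Y(0)$ in the first and $\theta_\chi(\infty)\ne0$ in the second.*

The term of order $t^{-k}$ in the joint tail reveals $\sum_jz_j^{-k}$. It takes $m$ such sums to locate $z$, which explains the exponent.

## 4 Examples

### 4.1 Factor Laws

Every positive continuous density that is regularly varying at both $0$ and $\infty$ is nondegenerate. Indeed, $\kappa\ne0$ because no pure power is integrable on $(0,\infty)$. Regular variation gives $\kappa(s+\cdot)\to0$ as distributions when $s\to\pm\infty$. So the convolution of $\kappa$ with a suitable test function is nonzero and vanishes at both ends. No periodic function or exponential polynomial behaves in this way.

If the density is also real-analytic, it is tail-nondegenerate by analytic continuation. This covers the Pareto, Burr, log-logistic, half-$t$ and $F$ laws, and the Pareto mixtures simulated by TBS.

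The gamma, Weibull, lognormal and Fréchet laws are degenerate. For the Fréchet law, $\kappa(s)=-\beta^2e^{-\beta s}$, and the failure is easy to see. The vector $(Z_j^{-\beta})_j$ is its sum times an independent uniform point of the simplex, and any volume-preserving bijection may be applied to that point. Heavy tails alone therefore do not identify the noise.

### 4.2 Response Functions

Assumption 3.1 allows $f=\|z\|^\alpha\,r_{x,d}(z/\|z\|)\,G_{x,d}(z/\|z\|)$, where $r_{x,d}$ is any positive measurable function and $G_{x,d}$ is any measurable injection between simplices. One may append coordinates $\|Z\|^\alpha N$ and pass the whole vector through an unknown injective ReLU network without bias terms.

## 5 Conclusion

The homogeneity that permits extrapolation to unobserved events also identifies unobserved shocks. We found the exact condition on the factor laws, a parametric-rate estimator for compound scenarios, and the sharp tolerance for departures from homogeneity.

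The main limitation is Assumption 3.1(c), which excludes responses that depend on $Z$ only through a lower-dimensional linear image. Our rate is for Pareto factors and compound scenarios. For unknown factor laws, and for the NETE itself, we prove identification but no rate.

## References

- Bodik, J. and Thams, N. (2026). Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002.
- Buchholz, S., Besserve, M. and Schölkopf, B. (2022). Function classes for identifiable nonlinear independent component analysis. *NeurIPS*.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.
- Deuber, D., Li, J., Engelke, S. and Maathuis, M. (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. *JASA* 119.
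- Dynkin, E. B. (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Mat. Nauk* 6.
- Glaeser, G. (1963). Fonctions composées différentiables. *Annals of Mathematics* 77.
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- Hyvärinen, A., Sasaki, H. and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
- Kandasamy, K. et al. (2015). Nonparametric von Mises estimators for entropies, divergences and mutual informations. *NeurIPS*.
- Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
- Manring, I. and Huang, K. (2026). Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.
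- Nasr-Esfahany, A. and Kiciman, E. (2023). Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031.
- Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.
- Taleb, A. and Jutten, C. (1999). Source separation in post-nonlinear mixtures. *IEEE Transactions on Signal Processing* 47.
- Tan, J., Blanchet, J. and Syrgkanis, V. (2025). Estimation of treatment effects in extreme and unobserved data. arXiv:2506.14051.
- Zhang, X., Blanchet, J., Marzouk, Y., Nguyen, V. A. and Wang, S. (2023). Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.
- Zheng, Y., Ng, I. and Zhang, K. (2022). On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*.

## Appendix A. Proofs

### A.1 Identification

Let $I=\mathbb R$, except in part (iv) of Theorem 3.2, where $I=(0,\infty)$. For a distribution $u$ on $\mathbb R$, write $u[s]$ for the restriction of $u(s+\cdot)$ to $I$. For each test function $\xi$ on $I$, the map $s\mapsto\langle u[s],\xi\rangle$ is smooth, with derivative $\langle u'[s],\xi\rangle$. All differentiation below is in this sense. Every linear functional on a finite-dimensional space of distributions is given by a test function.

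Put $\kappa_j=\phi_j''$, which is the curvature of $Z_j^\alpha$, and put $A(s)=\sum_j\phi_j'[s_j]$.

**Lemma A.1.** *The set $\mathcal G$ of points $s\in\mathbb R^m$ at which the $2m$ distributions $\kappa_j[s_j]$, $\kappa_j'[s_j]$ are linearly independent is open and has full Lebesgue measure.*

*Proof.* Independence is witnessed by a nonzero determinant of pairings with test functions, so $\mathcal G$ is open. By induction on $j$ and Fubini's theorem, it suffices to prove the following claim. For $\kappa=\kappa_j$ and any finite-dimensional space $W$, the set of $s\in\mathbb R$ at which $\kappa[s]$ and $\kappa'[s]$ are dependent modulo $W$ has no accumulation point.

Fix $s_0$. The distributions $\kappa^{(i)}[s_0]$, $i\ge0$, are independent, because $\kappa$ is not an exponential polynomial on $s_0+I$. Let $a$ be the least index with $\kappa^{(a)}[s_0]\notin W$. Let $b>a$ be the least index with $\kappa^{(b)}[s_0]\notin W_1:=W+\mathbb R\kappa^{(a)}[s_0]$.

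Choose test functions $\xi_1$ annihilating $W$ and $\xi_2$ annihilating $W_1$, with $\langle\kappa^{(a)}[s_0],\xi_1\rangle=a!$ and $\langle\kappa^{(b)}[s_0],\xi_2\rangle=b!$. The smooth functions $F_i(x)=\langle\kappa[s_0+x],\xi_i\rangle$ have leading Taylor terms $x^a$ and $x^b$. Hence
$$F_1F_2'-F_1'F_2=(b-a)x^{a+b-1}+O(|x|^{a+b}).$$
This is nonzero for small $x\ne0$, which proves the claim. ∎

**Proof of Theorem 3.2.**

*Step 1: a functional equation.* Apply (1) to both models. Almost surely, $L_v(S)=\tilde L_v(\tilde S)$ for all rational $v\in I$, and hence for all $v\in I$ by continuity.

In part (iv), for $v>0$, the restriction of $P_v$ to $\{\|y\|>y_0\}$ is determined by the restriction of $P$ to the same set. The identity therefore holds almost surely on that set, and the whole proof is to be read on it.

Taking logarithms and differentiating once and twice in $v$ gives
$$A(S)=\tilde A(\tilde S),\qquad \sum_j\kappa_j[S_j]=\sum_k\tilde\kappa_k[\tilde S_k]. \tag{5}$$
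Both $S$ and $\tilde S$ have absolutely continuous laws.

*Step 2: smoothness is automatic.* At a point of $\mathcal G$, the partial derivatives $\kappa_j[s_j]$ of $A$ are independent. So $\mathcal G$ is a countable union of open sets $V$ with the following property. There is a linear map $T$, consisting of pairings with $m$ test functions, for which $TA$ is a diffeomorphism from $V$ onto an open subset of $\mathbb R^m$.

Fix such a $V$. On the open set $\tilde V=(T\tilde A)^{-1}(TA(V))\subset\mathbb R^{\tilde m}$, define the smooth map
$$\rho=(TA|_V)^{-1}\circ T\tilde A.$$
Let $E=\{\tilde s\in\tilde V:A(\rho(\tilde s))=\tilde A(\tilde s)\}$, which is closed in $\tilde V$. Almost surely on $\{S\in V\}$, the following hold:

- $S=\rho(\tilde S)$ and $\tilde S\in E$, by (5).
- $\tilde S$ is a density point of $E$, by Lebesgue's density theorem.
- The Jacobian of $\rho$ at $\tilde S$ has rank $m$, because the critical values of $\rho$ form a null set by Sard's theorem.

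A smooth function that vanishes on $E$ has all derivatives equal to zero at a density point of $E$. Otherwise its lowest nonzero Taylor term would make it nonzero on a truncated open cone at that point. We may therefore differentiate the identity $A\circ\rho=\tilde A$ at $\tilde S$.

*Step 3: the Jacobian is a permutation matrix.* Differentiating in $\tilde s_k$, and then in $\tilde s_l$ with $l\ne k$, gives
$$\sum_j\partial_k\rho_j\;\kappa_j[S_j]=\tilde\kappa_k[\tilde S_k], \tag{6}$$
$$\sum_j\big(\partial_k\rho_j\,\partial_l\rho_j\;\kappa_j'[S_j]+\partial_{kl}\rho_j\;\kappa_j[S_j]\big)=0 .$$
Since $S\in\mathcal G$, the second identity forces $\partial_k\rho_j\,\partial_l\rho_j=0$. Summing (6) over $k$ and comparing with (5) gives $\sum_k\partial_k\rho_j=1$. Hence row $j$ of the Jacobian has a single nonzero entry, equal to one, in some column $\sigma(j)$. The rank is $m$, so $\sigma$ is injective.

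If $k$ were outside the range of $\sigma$, then (6) would give $\tilde\kappa_k[\tilde S_k]=0$. For $I=\mathbb R$ this makes $\tilde\phi_k$ affine, which is impossible for a log-density on $\mathbb R$. In part (iv) it is excluded by assumption. Thus $\tilde m=m$, and almost surely there is a permutation $\sigma$ with
$$\tilde\kappa_{\sigma(j)}[\tilde S_{\sigma(j)}]=\kappa_j[S_j]\qquad\text{for all }j. \tag{7}$$

*Step 4: the shifts are constants.* For each pair $(j,k)$ there is at most one number $d_{jk}$ such that $\tilde\kappa_k=\kappa_j(\cdot-d_{jk})$ on $\mathbb R$, or on some right half-line in part (iv). Two such numbers would make $\kappa_j$ periodic there. Set $d_{jk}=0$ if there is none. By (7), $\tilde S_{\sigma(j)}=S_j+d_{j\sigma(j)}$. This proves (2) and (iv), with $c_{jk}=e^{d_{jk}}$.

Under (i), each $\tilde\kappa_k$ is a translate of at most one $\kappa_j$, so (7) determines $\sigma$. Under (ii), $d_{jk}$ does not depend on $(j,k)$.

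*Step 5: part (iii).* Write $G,\tilde G$ for the two responses as functions of $s,\tilde s$. Define Euclidean isometries $T_\sigma$ by $(T_\sigma s)_{\sigma(j)}=s_j+d_{j\sigma(j)}$. The finitely many closed sets $C_\sigma=\{s:G(s)=\tilde G(T_\sigma s)\}$ cover almost all of $\mathbb R^m$, and so they cover all of it.

For $\sigma\ne\sigma'$, injectivity of $\tilde G$ gives $C_\sigma\cap C_{\sigma'}\subset\{s:T_\sigma s=T_{\sigma'}s\}$. This set lies in a hyperplane. Choose one such hyperplane for each pair. By connectedness, each open cell of the resulting arrangement lies in a single $C_\sigma$.

Suppose that two cells sharing a facet have labels $\sigma\ne\sigma'$. The isometry $R=T_\sigma^{-1}T_{\sigma'}$ fixes the facet and is not the identity, so it is the reflection in that facet. Take $s$ in the $\sigma'$-cell, close to an interior point of the facet. Then $Rs$ lies in the $\sigma$-cell, and
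$$G(Rs)=\tilde G(T_\sigma Rs)=\tilde G(T_{\sigma'}s)=G(s).$$
This contradicts injectivity of $G$. Hence all cells have the same label. ∎

**Proof of Corollary 3.3.** Compare two models with the same law of $O$. In case (i), $\sigma$ is fixed, and the medians force $c_{j\sigma(j)}=1$. In the i.i.d. case, $\tilde Z$ is a rearrangement of $\lambda Z$ for a constant $\lambda$. Averaging the distribution functions over the coordinates shows that $\tilde Z_1$ has the law of $\lambda Z_1$, so $\lambda=1$.

For Pareto factors,
$$\kappa_j(s)=-(\beta+1)\alpha^{-2}e^{s/\alpha}(1+e^{s/\alpha})^{-2}.$$
Two such functions are translates only if the exponents agree and the shift is zero. So (7) identifies $\alpha$ and $\beta$.

In every case $\chi(Z/t)$ is an identified function of $O$. By Assumption 2.1,
$$\mathbb E[Y(d)\chi(Z/t)]=\mathbb E\big[\mathbb E[Y\chi(Z/t)\mid X,D=d]\big].$$
Finally, in case (i) without $N$, the vector $Z$ is identified up to a fixed relabeling. By overlap, $f(x,d,z)=\mathbb E[Y\mid X=x,D=d,Z=z]$ for almost every $(x,z)$ and both $d$. ∎

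**Proof of Theorem 3.4.** Let $S=\log Z$ have joint density $\varrho$, and write $\mathcal L(s)\in C(\mathbb R)$ for the function $v\mapsto L_v(s)$. The maps $\mathcal L$ and $A$ have the same level sets.

*Construction.* On almost every line in direction $\mathbf 1$, the function $v\mapsto\varrho(s+v\mathbf 1)$ is integrable. Let $-\ell(s)$ be the median of the probability density proportional to it. Then $\ell(s+u\mathbf 1)=\ell(s)+u$, so $\bar S=S-\ell(S)\mathbf 1$ is a representative of the line through $S$. Given $\bar S$, the variable $\ell(S)$ has density proportional to $v\mapsto L_v(\bar S)$.

Using an independent uniform variable $N$, draw $\bar S^\circ$ from the conditional law of $\bar S$ given $\mathcal L(\bar S)$. Put $S^\circ=\bar S^\circ+\ell(S)\mathbf 1$. Given $\mathcal L(\bar S)$, the variables $\bar S$, $\bar S^\circ$ and $\ell(S)$ are independent, and the first two have the same law. Hence $(S,S^\circ)$ is exchangeable.

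The outcome $Y=(e^S,e^{S^\circ})$ is a function of $(N,Z)$ that is homogeneous of degree one in $Z$. On the exceptional null set of rays, define it to be $(Z,Z)$. This is the first model, and $\Gamma$ reads the first half of $Y$. Exchanging the two halves gives a second model with the same law, in which $\tilde\Gamma$ reads the second half.

*Failure of (2).* If (2) held, the conditional law of $S^\circ$ given $S$ would almost surely have finite support. So would the law of $\bar S$ given $\mathcal L(\bar S)$. Since $\mathcal L(s)$ determines both $\ell(s)$ and $\mathcal L(s-\ell(s)\mathbf 1)$, some set $B\subset\mathbb R^m$ of full measure would then meet every level set of $A$ in finitely many points.

Suppose that $\kappa$ has period $u$ and $m\ge2$. Then $\phi'(\cdot+u)-\phi'$ is constant. So $A$ is constant on $s+\mathbb Z\,(u,-u,0,\dots,0)$. For almost every $s$ this infinite set lies in $B$, a contradiction.

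Suppose instead that $\kappa$ is an exponential polynomial. Then the translates of $\phi'$ span a space of finite dimension $r$, and $A$ is a smooth map into that space. Let $m>r$. Near a point of maximal rank, the constant rank theorem makes $A$ a coordinate projection with fibers of positive dimension. By Fubini's theorem, $B$ meets some fiber in an infinite set, again a contradiction. ∎

### A.2 Non-asymptotic Analysis

We use two classical facts.

- **(F1)** Let the $a_i$ be distinct reals and the $P_i$ nonzero real polynomials. Then $\sum_iP_i(v)e^{a_iv}$ has fewer than $\sum_i(1+\deg P_i)$ real zeros (Pólya and Szegő, 1976, Part V, Problem 75).
- **(F2)** A smooth symmetric function on $\mathbb R^m$ is a smooth function of $e_1,\dots,e_m$ (Glaeser, 1963).

Put $a=1/\alpha$, $b=\beta+1$, $u_j=z_j/(1+z_j)$ and $Q_u(\lambda)=\prod_j(1-u_j+\lambda u_j)$. Consider triples $x=(a,b,Q)$, where $Q$ is a polynomial of degree at most $m$ with $Q(1)=1$. Let $\mathcal P$ be the open set of triples with $a>0$, $b>1$ and all $m+1$ coefficients of $Q$ positive. When the coefficients are nonnegative, define
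$$\ell_x(v)=mav-b\log Q(e^{av}),\qquad \Lambda(x)=(\ell_x(v_1),\dots,\ell_x(v_K)).$$
By (4), $\Lambda(a,b,Q_u)=(\log(\pi_k/\pi_0))_{k=1}^K$.

**Lemma A.2.** *Let $x=(a,b,Q_u)$ with $u\in(0,1)^m$, and $\tilde x=(\tilde a,\tilde b,Q_{\tilde u})$ with $\tilde u\in[0,1]^m$, where $a,\tilde a>0$ and $b,\tilde b>1$.*

1. *If $\Lambda(x)=\Lambda(\tilde x)$ and $x\ne\tilde x$, then $\tilde b-b>1/m$ and two coordinates of $u$ are equal.*
2. *$\Lambda$ is an immersion at $x$.*

*Proof.* Write $Q=Q_u$ and $\tilde Q=Q_{\tilde u}$.

(1) The function $\ell_x-\ell_{\tilde x}$ vanishes at $v_0,\dots,v_K$, so its derivative has at least $K$ zeros. After multiplication by $Q(e^{av})\tilde Q(e^{\tilde av})$, this derivative is a combination of the functions $e^{(ia+j\tilde a)v}$ with $0\le i,j\le m$. Since $K\ge(m+1)^2$, (F1) gives $\ell_x\equiv\ell_{\tilde x}$. Now
$$\ell_x''(v)=-ba^2\sum_j\frac{u_j(1-u_j)e^{av}}{(1-u_j+u_je^{av})^2}$$
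is of exact order $e^{av}$ as $v\to-\infty$. The corresponding expression for $\tilde x$ is either zero or of exact order $e^{\tilde av}$. Thus $\tilde a=a$, and $Q^b=\tilde Q^{\tilde b}$ on $(0,\infty)$.

It follows that $bm=\tilde b\deg\tilde Q$. If $\deg\tilde Q=m$, then $x=\tilde x$. Otherwise $\tilde b-b\ge b/(m-1)>1/m$. Comparing the poles of the logarithmic derivatives shows that $Q$ and $\tilde Q$ have the same roots. So $Q$ has fewer than $m$ distinct roots.

(2) Let $(\dot a,\dot b,\dot Q)$ be a tangent vector in the kernel of the derivative of $\Lambda$. With $\lambda=e^{av}$, the function
$$\dot\ell(v)=\dot a\,v\Big(m-b\frac{\lambda Q'(\lambda)}{Q(\lambda)}\Big)-\dot b\log Q(\lambda)-b\frac{\dot Q(\lambda)}{Q(\lambda)}$$
vanishes at $v_0,\dots,v_K$. Its derivative, multiplied by $Q(\lambda)^2$, has the form $P_1(\lambda)+vP_2(\lambda)$ with $\deg P_i\le2m$. Since $K\ge4m+2$, (F1) gives $P_1=P_2=0$, and so $\dot\ell\equiv0$.

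The function $\lambda Q'/Q$ is not constant, so $P_2=0$ forces $\dot a=0$. Next, $\log Q$ is unbounded on $(0,\infty)$ while $\dot Q/Q$ is bounded, so $\dot b=0$. Then $\dot Q=0$. ∎

**Proof of Proposition 3.6.** Let $\mathcal K$ be the compact set of triples $(a,b,Q_u)$ with $\alpha\in[\alpha_-,\alpha_+]$, $\beta\in J^+$ and $u\in[0,1]^m$. Let $\mathcal K_0\subset\mathcal K\cap\mathcal P$ be the compact subset on which $z\in\operatorname{supp}\chi$.

The coefficients of $Q_u/Q_u(0)$ are $1,e_1(z),\dots,e_m(z)$. By (F2) and (3), $w_t$ extends to a smooth function on $\mathcal P$, with derivatives that are jointly continuous in $x$ and $1/t\in[0,1]$. It vanishes on $(\mathcal K\cap\mathcal P)\setminus\mathcal K_0$.

Fix $x\in\mathcal K_0$. By Lemma A.2(2), there is a smooth map $R_x$ from a neighborhood $B_x$ of $\Lambda(x)$ into $\mathcal P$, with $R_x\circ\Lambda=\mathrm{id}$ near $x$. Since $J^+$ has length at most $1/m$, Lemma A.2(1) shows that $x$ is the only preimage of $\Lambda(x)$ in $\mathcal K$. By compactness, we can shrink $B_x$ so that $R_x\circ\Lambda=\mathrm{id}$ on all of $\mathcal K\cap\Lambda^{-1}(B_x)$.

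Take finitely many $\psi_i\in C_c^\infty(B_{x_i})$ that sum to one on $\Lambda(\mathcal K_0)$, and put $\Psi_t=\sum_i\psi_i\cdot(w_t\circ R_{x_i})$. On $\mathcal K\cap\mathcal P$ we have $\Psi_t\circ\Lambda=w_t\sum_i\psi_i\circ\Lambda=w_t$. Define
$$\Phi_{J,t}(\pi)=\pi_0\,\Psi_t\big(\log(\pi_1/\pi_0),\dots,\log(\pi_K/\pi_0)\big),$$
extended by zero where a coordinate of $\pi$ vanishes. On the simplex it is supported in a compact subset of the interior that does not depend on $t$. It therefore has all the stated properties. ∎

**Proof of Theorem 3.7.**

*Choice of the interval.* Put $d_J(\alpha,\beta)=\mathbb E[\operatorname{dist}(\pi(O),\Sigma_J)]$. This is continuous in $(\alpha,\beta)$, and it is zero when $\beta\in J$. Each point of $\Sigma_J$ comes from a triple with $\tilde u\in[0,1]^m$ and $\tilde b-1\in J$. Since $Z$ almost surely has no ties, Lemma A.2(1) shows that $d_J>0$ when $\beta\notin J$. By compactness, there is $d_0>0$ such that $d_J\ge d_0$ for all $J$ and all $(\alpha,\beta)\in\Theta$ with $\beta\notin J^+$.

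By Hoeffding's inequality, with probability at least $1-\delta/2$, every criterion in step 3 is within
$$\varepsilon=R_\pi+C\sqrt{\log(2/\delta)/n}$$
of its $d_J$. If $\varepsilon\ge d_0/2$, the theorem holds for large $C$, because $\hat\theta$ and $\theta_\chi(t)$ are bounded. Otherwise $\beta\in\hat J^+$. We assume this, condition on the first two folds, and write $\Phi=\Phi_{\hat J,t}$.

*Bias of the pseudo-outcome.* Rescaling leaves $(X,D)$ unchanged, and $L_{v_k}=\pi_k/\pi_0$. So (1) gives
$$\mathbb E[Y^*\mid X,D]=\mathbb E\big[\tau(Y)\,\pi_0^{-1}\,\nabla\Phi(\hat\pi)\cdot\pi\;\big|\;X,D\big],$$
where $\pi$ and $\hat\pi$ are evaluated at $O$. Euler's identity for homogeneous functions and Taylor's theorem yield
$$\nabla\Phi(\hat\pi)\cdot\pi=\Phi(\hat\pi)+\nabla\Phi(\hat\pi)\cdot(\pi-\hat\pi)=\Phi(\pi)+O(\|\hat\pi-\pi\|^2).$$
By Proposition 3.6 and the bound $y_{\max}$, we have $\tau(Y)\pi_0^{-1}\Phi(\pi)=Yw_t(Z)$. Also $\pi_0^{-1}$ is bounded, by (4). Hence
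$$\mathbb E\,\big\|\mathbb E[Y^*\mid X,D]-\mu(X,D)\big\|\le CR_\pi^2 .$$

*The final average.* Let $H=(D-p(X))/\{p(X)(1-p(X))\}$, and define $\hat H$ with $\hat p$ in place of $p$. By (3) and Assumption 2.1, $\theta_\chi(t)=\mathbb E[\mu(X,1)-\mu(X,0)]$. The mean of a summand in step 4 therefore equals
$$\theta_\chi(t)+\mathbb E[(\hat H-H)(\mu-\hat\mu)]+\mathbb E[\hat H(Y^*-\mu)].$$
The second term has norm at most $CR_pR_\mu$ by the Cauchy–Schwarz inequality, and the third at most $CR_\pi^2$. The summands are i.i.d. and bounded uniformly in $t$. Hoeffding's inequality completes the proof. ∎

### A.3 Asymptotic Homogeneity

Put $b=\beta+1$ and $\nu(dz)=\beta^m\prod_jz_j^{-b}\,dz$. The law of $Z/t$ is
$$t^{-m\beta}\prod_j\big(1+1/(tz_j)\big)^{-b}\,\nu(dz). \tag{8}$$

**Proof of Theorem 3.9(a).** Condition on $(X,D)=(x,d)$, and drop these arguments. Let $G=g(N,Z)$, and define the measure $M(B)=\int P(g(N,z)\in B)\,\nu(dz)$. It is carried by the open set
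$$\Omega=\{y\ne0:\Gamma(y)\in(0,\infty)^m\}.$$
It is finite on compact subsets of $\Omega$, because $\Gamma$ maps them to compact subsets of $(0,\infty)^m$. By (8), for $\zeta\ge0$,
$$t^{m\beta}\,\mathbb E\,\zeta(G/t^\alpha)=\int\zeta(y)\prod_j\big(1+1/(t\Gamma_j(y))\big)^{-b}\,M(dy). \tag{9}$$

*An expansion.* Let $\zeta\ge0$ be Lipschitz with compact support in $\mathbb R^q\setminus\{0\}$, and let $B$ be a compact neighborhood of this support. Suppose that $t$ is large and that $Y/t^\alpha$ or $G/t^\alpha$ lies in the support. Assumption 3.8 then gives $\|Z\|\asymp t$, and hence $\|Y-G\|/t^\alpha=o(t^{-m})$ uniformly. In particular both points lie in $B$. Therefore
$$\big|\mathbb E\,\zeta(Y/t^\alpha)-\mathbb E\,\zeta(G/t^\alpha)\big|\le o(t^{-m})\min\{P(Y/t^\alpha\in B),\,P(G/t^\alpha\in B)\}. \tag{10}$$
Let $H_k(z)$ be the coefficient of $\epsilon^k$ in $\prod_j(1+\epsilon/z_j)^{-b}$. If $\operatorname{supp}\zeta\subset\Omega$, choose $B\subset\Omega$. Then (9) and (10) give
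$$t^{m\beta}\,\mathbb E\,\zeta(Y/t^\alpha)=\sum_{k=0}^mt^{-k}\int\zeta\,H_k(\Gamma)\,dM+o(t^{-m}). \tag{11}$$

*Comparison of two models.* Take a second model with the same conditional law of $Y$. Since $P(\|Y\|>T)\asymp T^{-\beta/\alpha}$, the ratio $\beta/\alpha$ is the same in both. In terms of $T=t^\alpha$, the normalizing factor $T^{m\beta/\alpha}$ is therefore common to the two models.

For $\zeta$ and $B\subset\Omega$ as above, $T^{m\beta/\alpha}P(Y/T\in B)$ is bounded, by (11) applied to a function that dominates $1_B$. Apply (10) to the second model, and use monotone convergence in its version of (9). This gives $\int\zeta\,d\tilde M=\int\zeta\,dM$. So $M=\tilde M$ on $\Omega$, and by symmetry also on $\tilde\Omega$. It follows that $M=\tilde M$, and that this measure is carried by $\Omega\cap\tilde\Omega$.

Now compare the two expansions (11) for $\zeta$ supported in $\Omega\cap\tilde\Omega$, with $\int\zeta\,dM>0$. Since $H_1<0$, the first correction has exact order $T^{-1/\alpha}$. Hence $\tilde\alpha=\alpha$, and so $\tilde\beta=\beta$.

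Matching the coefficients gives $H_k(\Gamma)=H_k(\tilde\Gamma)$, $M$-almost everywhere, for $k\le m$. Taking logarithms of the generating series, we find $\sum_j\Gamma_j^{-k}=\sum_j\tilde\Gamma_j^{-k}$ for $k\le m$. By Newton's identities, $\tilde\Gamma(y)$ is a rearrangement of $\Gamma(y)$ for $M$-almost every $y$.

*The effect.* By (8) and Assumption 3.8,
$$\frac{\mathbb E[Y\chi(Z/t)\mid X=x,D=d]}{t^\alpha\,\mathbb E[\chi(Z/t)]}\longrightarrow\frac{\int y\,\chi(\Gamma(y))\,M(dy)}{\int\chi\,d\nu}.$$
The left side is bounded uniformly in $x$ and $t\ge1$. The limit is the same in both models for almost every $(x,d)$, because $\chi$ is symmetric. Assumption 2.1 and dominated convergence now identify $\theta_\chi(\infty)$. ∎

**Proof of Theorem 3.9(b).** Use the coordinates $r_j=1/z_j$, and write $e_k=e_k(r)$. In these coordinates, $\nu$ and the law of $Z$ have densities
$$\varrho_0=\beta^me_m^{\beta-1},\qquad \varrho_1=\varrho_0\,(1+e_1+\dots+e_m)^{-b}.$$

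*Two flows.* Define a vector field $V$ by $V\cdot\xi=\det(\nabla e_1,\dots,\nabla e_{m-1},\xi)$. It is polynomial and homogeneous. It is divergence-free, being a column of cofactors of a Jacobian matrix. The functions $e_1,\dots,e_{m-1}$ are first integrals of $V$, and
$$V\cdot\nabla e_m=\pm\prod_{i<j}(r_i-r_j).$$

The ratio $e_2/e_1^2$ is maximized only on the diagonal. So there is a smooth function $\omega\ge0$ of this ratio that equals one near the diagonal and is supported in a closed cone inside $(0,\infty)^m\cup\{0\}$. Since $m\ge3$, $\omega$ is a first integral. Put
$$V_0=\omega\,e_1^{\gamma}\,e_m^{1-\beta}\,V,\qquad V_1=\Big(1+\frac{e_m}{1+e_1+\dots+e_{m-1}}\Big)^{b}V_0,$$
where $\gamma$ makes $V_0$ homogeneous of degree one.

For $i=0,1$, the field $\varrho_iV_i$ is a first integral times $V$, so it is divergence-free. Each nonconstant trajectory stays in a compact set of the form $\{e_1=\text{const}\}\cap\operatorname{supp}\omega$. Hence the flow of $V_i$ is complete and preserves $\varrho_i$.

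Let $h_i$ be the flow of $V_i$ at a fixed time, the same for $i=0,1$, chosen so that $e_m\circ h_0\not\equiv e_m$. Such a time exists because $V_0\cdot\nabla e_m\not\equiv0$. The map $h_0$ is homogeneous of degree one.

*Their distance.* On the slice $e_1=1$, we have $V_1(\delta r)/\delta=(1+O(\delta^m))V_0(r)$ as $\delta\to0$. Gronwall's inequality gives $\|h_1(r)-h_0(r)\|\le C\|r\|^{m+1}$ for $\|r\|\le1$.

Put $F_i(z)=1/h_i(1/z)$, with reciprocals taken coordinatewise. Both maps are the identity outside a cone, and inside that cone all coordinates are comparable. Hence
$$\|F_i(z)\|\asymp\|z\|,\qquad \|F_1(z)-F_0(z)\|\le C\|z\|\min\{1,\|z\|^{-m}\}.$$
Moreover, $F_1(Z)$ has the law of $Z$, and $F_0$ preserves $\nu$.

*The two models.* Let $g_*(z)=\|z\|^{\alpha-1}z$, and let $D$ be a fair coin. In the first model, $Y(0)=Y(1)=g_*(Z)$. In the second, $Y(0)=g_*(Z)$ and $Y(1)=g_*(F_1(Z))$. The observed laws agree.

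Both models satisfy Assumption 3.8 with $e(t)=C\min\{1,t^{-m}\}$. In the treated arm of the second, the homogeneous limit is $g_*\circ F_0$. The inverses of $g_*$ and $g_*\circ F_0$ extend continuously to the closed orthant, and then to $\mathbb R^m$ by composing with the positive part.

*The scenario.* Since $\|z\|=e_{m-1}/e_m$, there is a point $z^*$ with $\|F_0(z^*)\|\ne\|z^*\|$, and $\omega>0$ at this point. Let $\psi\ge0$ be $\omega$ times a smooth function of $e_1$ with compact support in $(0,\infty)$, chosen so that $\psi(z^*)>0$. Then $\chi(z)=\|z\|^\alpha\psi(z)$ is a compound scenario.

The map $F_0$ preserves the measure $\psi\,d\nu$, so $\|F_0(z)\|^\alpha$ and $\|z\|^\alpha$ have the same second moment under it. In the second model, therefore,
$$\mathbf 1^{\mathsf T}\theta_\chi(\infty)\int\chi\,d\nu=\int\big(\|F_0(z)\|^\alpha-\|z\|^\alpha\big)\|z\|^\alpha\,\psi\,d\nu=-\frac12\int\big(\|F_0(z)\|^\alpha-\|z\|^\alpha\big)^2\psi\,d\nu<0 .$$
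The policy strictly lowers the expected total loss in this scenario under the second model, and has no effect under the first. ∎
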